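# Optimal Estimation of the Common Shape in a Semi- and Nonparametric Model from Five Observations per Individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ regression curves, each observed at $T$ points, that share a nonparametric shape up to individual location and scale. Ma, Feng, Chen and Ying obtained the optimal rate for the shape when $n,T\to\infty$ and $n=O(T^{1/4})$. We determine the minimax rate for the standardized shape for every $n\ge1$ and $T\ge5$, including arbitrarily weak signals. Each individual may have its own unknown, nonsmooth design density and its own error law with bounded conditional variance. At ordinary signal strength the mean squared error is of order $(nT)^{-4/5}$ for a twice differentiable shape, with no relation between $n$ and $T$. With $T\le4$, uniformly consistent estimation is impossible in this model. If $T\to\infty$, however slowly, a refined estimator is first-order equivalent to the local polynomial estimator that knows all the locations and scales.

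## 1 Introduction

This paper studies the regression model

$$
y_{it}=\alpha_i+\beta_i m(x_{it})+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}
$$

where $x_{it}\in[0,1]$, the location $\alpha_i$ and scale $\beta_i$ of individual $i$ are unknown constants, and $m$ is an unknown function common to all individuals. Ma, Feng, Chen and Ying (2015) proposed (1), with $e_{it}=\sigma_i(x_{it})\epsilon_{it}$, for mass spectra whose peaks have the same form but different heights.

They identify $m$ by setting $\alpha_1=0$ and $\beta_1=1$, and they alternate local linear smoothing with least squares. Their theory assumes a common Hölder continuous design density, a bounded second derivative, and $n,T\to\infty$. The mean squared error is then of order $(nT)^{-4/5}+T^{-1}$. Their main result, Theorem 3, concludes that the optimal nonparametric rate and the parametric rate $T^{-1/2}$ are attained together when $n=O(T^{1/4})$.

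Under that normalization, the target is the regression curve of the first individual. No method can remove the term $T^{-1}$ for this target, as Corollary 1 below confirms. The question is how well the shape itself can be estimated. We therefore standardize by $\int m=0$ and $\int m^2=1$, which determines $m$ up to sign.

Several literatures bear on this question. Kneip and Gasser (1988), Kneip and Engel (1995) and Boneva, Linton and Vogt (2015) estimate common shapes or components when the number of observations per curve diverges. Functional principal component analysis also covers bounded $T$ (Hall, Müller and Wang, 2006). The sharpest rates there that we know are those of Yan and Yao (2026). For a fixed eigenfunction of smoothness $s$, their squared $L_2$ rate is $n^{-1}+(nT)^{-2s/(2s+1)}$, and they also determine the effect of small eigenvalues. They assume identically distributed curves, a uniform design and identically distributed sub-Gaussian errors. Two observations per curve then suffice.

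The finite-dimensional analogue is the estimation of a subspace shared by many regressions. Du et al. (2021) need more observations per individual than dimensions. Duchi et al. (2022), Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026) obtain rates with the same two terms as (3) below. For regression, Duchi et al. assume identity design covariance. Niu et al. allow individual covariances, but place the low-rank structure on the vectors $E(xy)$. If individual $i$ in (1) has design density $f_i$, these vectors correspond to the functions $f_i(\alpha_i+\beta_im)$. These have no low-rank structure, and $f_i$ cannot be estimated when $T$ is bounded.

We allow such individual designs, unrestricted locations, and heteroscedastic errors with only two moments. In this setting we prove three results.

1. A multi-step estimator attains the minimax rate, in both pointwise and integrated mean square, for all $n\ge1$ and $T\ge5$.
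2. The number five cannot be reduced.
3. The bias and variance of the oracle estimator are reproduced to first order as soon as $T\to\infty$, however large $n$ is, provided that the signal is not too weak.

Some devices are borrowed. Eliminating individual coefficients through a conditional moment restriction is an idea of Chamberlain (1992). Removing noise bias by omitting diagonal products is standard in the functional data and subspace literatures above. Our initial step is a minimum distance selection in the spirit of Yatracos (1985).

## 2 Main Results

We first construct an estimating equation that is linear in the unknown shape and exactly unbiased for every $T\ge5$. We then state the properties of the resulting estimators.

### 2.1 A multi-step estimation method

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and put $d(g,m)=\min(\|g-m\|,\|g+m\|)$. Fix $s>1/2$, and let $\ell$ be the largest integer smaller than $s$. The Hölder ball $\mathcal H(L)$ consists of the functions with $\max_{0\le k\le\ell}\|g^{(k)}\|_\infty\le L$ and $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le L|x-x'|^{s-\ell}$. Let

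$$
\mathcal M=\Big\{g\in\mathcal H(L):\int g=0,\ \|g\|=1\Big\}.
$$

Let $V_J$ be the space of piecewise polynomials of degree at most $\ell$ on $J$ equal subintervals, with orthonormal basis $\{\psi_k\}$. Let $K$ be a bounded symmetric density on $[-1,1]$, and $K_h=K(\cdot/h)/h$.

For individual $i$ and bounded functions $g,p$, abbreviate $y_j=y_{ij}$, $g_j=g(x_{ij})$ and $p_j=p(x_{ij})$. Put $b_{jk}(p)=\frac12(p_j-p_k)(y_j-y_k)$ and

$$
\begin{aligned}
a_{it}(p)&=\operatorname{ave}\ b_{jk}(p)\,b_{j'k'}(p),\\
z_{it}(g,p)&=\operatorname{ave}\ \tfrac12(p_j-p_k)\{g_j(y_t-y_k)-g_k(y_t-y_j)\}\,b_{j'k'}(p).
\end{aligned}
$$

The averages run over all $(j,k,j',k')$ for which $t,j,k,j',k'$ are distinct. These statistics do not depend on $\alpha_i$. They take the roles of $\beta_i^2$ and $\beta_i(y_{it}-\alpha_i)$ in least squares. Define

$$
\begin{gathered}
A(v;p)=\frac1T\sum_{i,t}v(x_{it})a_{it}(p),\qquad Z(v;g,p)=\frac1T\sum_{i,t}v(x_{it})z_{it}(g,p),\\
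U(v;g,p)=A(vg;p)-Z(v;g,p),
\end{gathered} \tag{2}
$$

entrywise if $v$ is a vector or matrix of functions. Given $h\in(0,1/2]$ and $J=\lceil1/h\rceil$, the procedure is as follows. All minimizers are chosen measurably.

**(a)** Let $\mathcal N\subset\mathcal M$ be a finite $\epsilon$-net in $L_2$, where $\epsilon$ is a small constant independent of $n$ and $T$. Choose $\hat p$ to minimize $\max_{p\in\mathcal N}|U(g;g,p)|$ over $g\in\mathcal N$.

**(b)** Let $\tilde g$ minimize the convex quadratic $\sum_kU(\psi_k;g,\hat p)^2$ over
$$\Big\{g\in\mathcal H(2L):\int g=0,\ \langle g,\hat p\rangle=1\Big\}.$$
Put $\tilde m=\tilde g/\|\tilde g\|$. Since $\|\tilde g\|\ge1$, we have $\tilde m\in\mathcal H(2L)$.

**(c)** For $x\in[0,1]$, let $R=(1,(\cdot-x)/h,\dots,(\cdot-x)^\ell/h^\ell)^\top$ and $v=K_h(\cdot-x)R$. With $g=p=\tilde m$, let $\hat m(x)$ be the first entry of
$$A(vR^\top;p)^{-1}Z(v;g,p),$$
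truncated to $[-2L,2L]$. Set it to zero if the matrix is singular.

**(d)** Let $I_{it}$ be the set of points of $[0,1]$ whose nearest design point of individual $i$ is $x_{it}$. Using these cells as in Gasser and Müller (1979), put
$$\hat\alpha_i=\sum_ty_{it}|I_{it}|,\qquad\hat\beta_i=\sum_ty_{it}\int_{I_{it}}\tilde m.$$

These steps give the optimal rates. The following variant also gives the oracle constants.

**(e)** Apply (a) and (b) to the first $T_0$ observations of each individual, and call the result $p$. Let $\hat c_i$ be the empirical variance of $p(x_{it})$, $t\le T_0$. Put $\omega_i=\max(\hat c_i,1/\kappa)^{-2}$, with $\kappa$ as in Condition C2 below. Form (2) from the remaining $T-T_0$ observations, multiplying the terms of individual $i$ by $\omega_i$.

Let $J'=\lceil J\log J\rceil$ and $V^0=\{w\in V_{J'}:w\perp1,\ w\perp p\}$. Solve the linear system
$$\int g^*=0,\qquad\langle g^*,p\rangle=1,\qquad U(w;g^*,p)=0\quad(w\in V^0)$$
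for $g^*\in V_{J'}$, taking $g^*=p$ if there is no unique solution. Apply (c) with the weighted statistics, this $p$, and $g=g^*/\|g^*\|$. Call the result $\hat m^*(x)$.

### 2.2 Finite and Large Sample Properties

Fix $s>1/2$, $L\ge4$, $\kappa>1$, $\sigma>0$ and $B\ge1$. Positive constants $c,C$ depend only on these numbers, on $K$, and on the constants in the choice of $\epsilon$ and $h$. The signal level $S>0$ may vary with $n$ and $T$. We use the following conditions.

- **C1.** The shape $m$ belongs to $\mathcal M$.
- **C2.** Individuals are independent. For each $i$, the pairs $(x_{it},e_{it})$ are i.i.d. over $t$, and $x_{it}$ has a density $f_i$ with $1/\kappa\le f_i\le\kappa$.
- **C3.** $E(e_{it}\mid x_{it})=0$ and $E(e_{it}^2\mid x_{it})\le\sigma^2$.
- **C4.** With $S_\beta=\sum_i\beta_i^2$, we have $S_\beta\ge S$ and $\sum_i\beta_i^4\le BS_\beta$.

The locations are unrestricted. The scales may vanish or have either sign, and the last inequality holds whenever all $\beta_i^2\le B$. The setting of Ma et al. corresponds to the special case $s=2$, $f_i=f$ and $S\asymp n$. Put

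$$
\delta=\frac1{TS}+\frac n{(TS)^2},\qquad r=\min(1,\delta)^{s/(2s+1)}. \tag{3}
$$

Write $E_ig=\int gf_i$ and $c_i(g,p)=E_i(gp)-E_ig\,E_ip$. A bar denotes the expectation of a statistic at fixed arguments.

**Lemma 1.** *Under C1–C3 and for $T\ge5$,*

$$
\begin{aligned}
\bar A(v;p)&=\sum_i\beta_i^2c_i(m,p)^2E_iv,\\
\bar Z(v;g,p)&=\sum_i\beta_i^2c_i(m,p)\{c_i(g,p)c_i(m,v)+c_i(m,p)E_ig\,E_iv\},\\
\bar U(v;g,p)&=\sum_i\beta_i^2c_i(m,p)\{c_i(m,p)c_i(g,v)-c_i(g,p)c_i(m,v)\}.
\end{aligned}
$$

*In particular, $\bar U(v;m,p)=0$ for all $v$ and $p$.*

Thus neither the individual parameters nor a crude choice of $p$ biases the equation. This leads to our main result, in which $\varsigma\in\{-1,1\}$ is the sign of $\langle\tilde m,m\rangle$.

**Theorem 1.** *Let $n\ge1$, $T\ge5$ and $h\asymp\min(1,\delta)^{1/(2s+1)}$. Under C1–C4,*

$$
E\|\tilde m-\varsigma m\|^2+\sup_{x\in[0,1]}E\{\hat m(x)-\varsigma m(x)\}^2\le Cr^2. \tag{4}
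$$

*Conversely, if $0<S\le n$, every estimator $\check m$ satisfies*

$$
\sup E\,d(\check m,m)^2\ge cr^2, \tag{5}
$$

*where the supremum is over all models satisfying C1–C4. Bound (5) already holds for uniform designs, $N(0,\sigma^2)$ errors and $\alpha_i=0$.*

**Remark 1.** For $s=2$ and $S\asymp n$, the minimax mean squared error is of order $(nT)^{-4/5}$ for all $n\ge1$ and $T\ge5$. In general, $r^2$ has the order $\min\{1,(TS)^{-2s/(2s+1)}\}$ available with known locations and scales as long as $n=O(TS)$. For weaker signals the second term of $\delta$ takes over, and (5) shows that this loss is unavoidable.

The parametric rate is attained at the same time, and the normalization $\alpha_1=0$, $\beta_1=1$ is also covered.

**Corollary 1.** *In Theorem 1, let $S=c_0n$ for a fixed $c_0\in(0,1]$, on which constants may now depend, and restrict the scales to $\beta_i^2\le B$. Then, for every $i$,*

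$$E|\hat\alpha_i-\alpha_i|+E|\hat\beta_i-\varsigma\beta_i|\le CT^{-1/2}.$$

*For $\mu=\alpha_1+\beta_1m$, the minimax value of $\sup_xE\{\check\mu(x)-\mu(x)\}^2$ has exact order $(nT)^{-2s/(2s+1)}+T^{-1}$. It is attained by $\hat\alpha_1+\hat\beta_1\hat m$.*

Taking $s=2$ and $n=O(T^{1/4})$ recovers the rates in Theorem 3 of Ma et al. The next theorem shows that our restriction on $T$ is necessary.

**Theorem 2.** *There are $c_0,c_1>0$ such that, for $T\le4$ and $S=c_0n$,*

$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup P\{d(\check m,m)\ge c_1\}\ge\tfrac12,$$

*where the supremum is over all models satisfying C1–C4.*

**Remark 2.** This holds however close $\kappa$ is to one. The source of the obstruction is the following identity for $u_t'=u_t/(1-\vartheta u_t)$:

$$(u_1'-u_2')(u_3'-u_4')\prod_{t=1}^4(1-\vartheta u_t)=(u_1-u_2)(u_3-u_4).$$

With four observations, a change in the design densities can therefore conceal a fractional linear transformation of the shape.

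Finally, let $m^\circ(x)$ be the oracle local polynomial estimator. It is the first entry of the minimizer over $\theta$ of

$$\sum_{i,t}K_h(x_{it}-x)\{y_{it}-\alpha_i-\beta_iR(x_{it})^\top\theta\}^2,$$

computed with the true $\alpha_i$ and $\beta_i$.

**Theorem 3.** *Consider any sequence of models satisfying C1–C4 with $T\to\infty$ and $n/(TS)\to0$. Let $h\asymp\delta^{1/(2s+1)}$ and $T_0=\lceil T\max(T^{-1},\delta)^{1/4}\rceil$. In (e), tune $p$ as in Theorem 1 with $T_0$ in place of $T$, and let $\varsigma^*$ be the sign of $\langle p,m\rangle$. Then, for every $x\in[0,1]$,*

$$\varsigma^*\hat m^*(x)-m^\circ(x)=o_p(r).$$

**Remark 3.** When $S\asymp n$, the only growth condition is $T\to\infty$. Every limit law of $r^{-1}\{m^\circ(x)-m(x)\}$ carries over to $\varsigma^*\hat m^*(x)$. For example, take $s=2$, an interior point $x$, continuous $m''$, a common continuous density $f$, and errors of constant variance $\sigma^2$. The leading bias and variance are then the classical ones,

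$$\tfrac12h^2m''(x)\int u^2K(u)\,du\qquad\text{and}\qquad\frac{\sigma^2\int K^2}{TS_\beta hf(x)}.$$

### 2.3 Bandwidth Selection

The signal level need not be known. Step (a) uses no bandwidth, so $\hat S=A(1;\hat p)$ can be computed first. Let $\hat\delta$ be $\delta$ evaluated at $S=\hat S$. Take for $h$ the largest number $2^{-k}$, $k\ge1$, not exceeding $\hat\delta^{1/(2s+1)}$, and take $h=1/2$ if $\hat S\le0$.

**Corollary 2.** *With this bandwidth, (4) holds with $r$ evaluated at the true signal level $S=S_\beta$.*

## 3 Discussion

The common shape in (1) can be estimated at the optimal rate even when no individual location, scale, variance function or design density can be estimated consistently. The condition $n=O(T^{1/4})$ arises from anchoring the shape to one individual. For the standardized shape, the exact requirement under C1–C4 is $T\ge5$.

Theorem 2 uses individual design densities, unbounded locations and error laws that vary with $x$. It makes no claim about the narrower model with a common design. Our procedure uses $s$, $L$ and $\kappa$, and we do not treat adaptation to smoothness or the range $s\le1/2$. The net in step (a) has a size independent of $n$ and $T$, but it may be large, so a cheaper initial step would be useful in applications.

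## Appendix

We use the decomposition of Hoeffding (1948) in the following form. Let $F$ be a square integrable function of five i.i.d. observations. Its average over ordered distinct 5-tuples from $O_1,\dots,O_T$ equals

$$
EF+\frac1T\sum_tF_1(O_t)+\mathrm{Rem},\qquad E\,\mathrm{Rem}=0,\qquad E\,\mathrm{Rem}^2\le\frac{C\,EF^2}{T^2}. \tag{6}
$$

Here $F_1$ is the sum of the five centered conditional expectations of $F$ given one argument.

Let $\Pi_J$ be the orthogonal projection on $V_J$. Rescaling and Taylor's formula on each subinterval give $\sum_k\psi_k(x)^2\le CJ$, and $\|g-\Pi_Jg\|_\infty\le CJ^{-s}$ for $g\in\mathcal H(4L)$.

### A.1 Proof of Lemma 1

The two factors in each of $a_{it}$ and $z_{it}$ use disjoint observations, and $Eb_{jk}(p)=\beta_ic_i(m,p)$. Given $x_{it}$, the first factor in $z_{it}$ has expectation

$$\beta_i\big[c_i(g,p)\{m(x_{it})-E_im\}+c_i(m,p)E_ig\big].$$

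Multiplying by $v(x_{it})$ and integrating gives the first two formulas. The third follows by subtraction. ∎

We record some consequences. For $\|p\|\le1$,

$$
\begin{gathered}
|\bar A(v;p)|\le CS_\beta\|v\|_1,\qquad|\bar Z(v;g,p)|\le CS_\beta\|v\|_1\|g\|,\\
|\bar U(v;g,p)|\le CS_\beta\|v\|\|g\|.
\end{gathered} \tag{7}
$$

On the unit ball, $p\mapsto\bar U(v;g,p)$ is even and Lipschitz with constant $CS_\beta\|v\|\|g\|$. Since $c_i(m,m)\ge1/\kappa$, every $g$ with $\int g=0$ satisfies

$$
\bar U(g;g,m)=\sum_i\beta_i^2c_i(m,m)^2\min_{a,b}E_i(g-a-bm)^2\ge\kappa^{-3}S_\beta\{\|g\|^2-\langle g,m\rangle^2\}. \tag{8}
$$

If $w\perp p$, then $|\langle w,m\rangle|\le d(p,m)\|w\|$. Hence there is a constant $\eta_0\in(0,1/2]$ such that $\|p\|=1$ and $d(p,m)\le\eta_0$ imply

$$
\min_i|c_i(m,p)|\ge\frac1{2\kappa},\qquad\bar U(w;w,p)\ge cS_\beta\|w\|^2\quad\text{for all }w\perp1,p. \tag{9}
$$

### A.2 A variance bound

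Let $A(v;p,q)$ and $Z(v;g,p,q)$ be the statistics (2) with $b_{j'k'}(q)$ in place of $b_{j'k'}(p)$. They are linear in each argument. Define

$$W(v)=\sup_{g,p\in\mathcal H(2L)}\big\{|(A-\bar A)(vg;p)|+|(Z-\bar Z)(v;g,p)|\big\}.$$

**Lemma 2.** *Assume C1–C4 and $T\ge5$. For bounded $v,g$ and $\|p\|_\infty,\|q\|_\infty\le1$,*

$$
\operatorname{Var}A(v;p,q)\le CS_\beta^2\delta\|v\|^2,\qquad\operatorname{Var}Z(v;g,p,q)\le CS_\beta^2\delta\|v\|^2\|g\|^2. \tag{10}
$$

*Moreover, $EW(v)^2\le CS_\beta^2\delta\|v\|^2$.*

*Proof.* We may set $\alpha_i=0$. The kernel of $Z$ for individual $i$ is a sum of boundedly many products. Each consists of $v$ and $g$ at two different design points, bounded factors from $p$ and $q$, and two responses with different indices. Its second moment is therefore at most $C\|v\|^2\|g\|^2(1+\beta_i^2)^2$.

When we condition on one observation, at least one of the two responses is integrated out. It can be replaced by $\beta_im$ at its design point. By Jensen's inequality, the conditional expectation has second moment at most $C\|v\|^2\|g\|^2\beta_i^2(1+\beta_i^2)$. Independence, (6) and C4 now give

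$$\operatorname{Var}Z\le C\|v\|^2\|g\|^2\Big(\frac{S_\beta}T+\frac n{T^2}\Big)\le CS_\beta^2\delta\|v\|^2\|g\|^2.$$

The argument for $A$ is the same, without $g$.

Let $\phi_0=1$ and $\phi_a=\sqrt2\cos(\pi a\,\cdot)$ for $a\ge1$. Fix $\gamma$ with $1/2<\gamma<\min(s,1)$. The even periodic extension of $g\in\mathcal H(2L)$ is Hölder of order $\min(s,1)$. Jackson's inequality gives $\sum_{a\ge N}\langle g,\phi_a\rangle^2\le CN^{-2\min(s,1)}$. Summing over dyadic blocks,

$$
\sum_a(1+a)^{2\gamma}\langle g,\phi_a\rangle^2\le C. \tag{11}
$$

In particular, the cosine series converges absolutely and uniformly. Let $\Delta(g,p,q)$ be the centered version of either $A(vg;p,q)$ or $Z(v;g,p,q)$. By trilinearity, (11) and the Cauchy–Schwarz inequality,

$$\sup_{g,p,q\in\mathcal H(2L)}\Delta(g,p,q)^2\le C\sum_{a,b,c}\frac{\Delta(\phi_a,\phi_b,\phi_c)^2}{\{(1+a)(1+b)(1+c)\}^{2\gamma}}.$$

Take expectations, and use (10) and $2\gamma>1$. ∎

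### A.3 Proof of Theorem 1

The estimators are bounded, so for (4) we may assume $\delta\le1$.

*Step (a).* By Lemma 2, the event $\mathcal E=\{\max_{g\in\mathcal N}W(g)\le\epsilon S_\beta\}$ has probability at least $1-C\delta$. Choose $m'\in\mathcal N$ with $\|m'-m\|\le\epsilon$. By Lemma 1 and (7),

$$|\bar U(m';m',p)|=|\bar U(m';m'-m,p)|\le C'\epsilon S_\beta\qquad(p\in\mathcal N),$$

where $C'$ denotes constants independent of $\epsilon$. On $\mathcal E$, the minimum in (a) is therefore at most $C'\epsilon S_\beta$. In particular, $|U(\hat p;\hat p,m')|\le C'\epsilon S_\beta$. The definition of $\mathcal E$ and the Lipschitz property then give $\bar U(\hat p;\hat p,m)\le C'\epsilon S_\beta$. By (8),

$$d(\hat p,m)^2\le2\{1-\langle\hat p,m\rangle^2\}\le C'\epsilon.$$

We fix $\epsilon$ so that the right side is at most $\eta_0^2$.

*Step (b).* On $\mathcal E$, the number $\rho=\langle m,\hat p\rangle$ satisfies $|\rho|\ge1/2$, so $m/\rho$ is feasible in (b). Put $W_J^2=\sum_kW(\psi_k)^2$. Since $\bar U(\cdot;m/\rho,\hat p)=0$, the criterion at $m/\rho$ is at most $W_J^2$, and so is the criterion at $\tilde g$. Thus $w=\tilde g-m/\rho$ satisfies

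$$\sum_k\bar U(\psi_k;w,\hat p)^2\le4W_J^2.$$

Also, $w\in\mathcal H(4L)$ and $w\perp1,\hat p$. By (9) and (7),

$$cS_\beta\|w\|^2\le\bar U(\Pi_Jw;w,\hat p)+\bar U(w-\Pi_Jw;w,\hat p)\le(2W_J+CS_\beta J^{-s})\|w\|.$$

Normalization gives $\|\tilde m-\varsigma m\|\le2\|w\|$. Using Lemma 2 and adding the contribution of $\mathcal E^c$,

$$
E\|\tilde m-\varsigma m\|^2\le C(J\delta+J^{-2s}+\delta)\le Cr^2. \tag{12}
$$

*Step (c).* By Taylor's formula, $m=R^\top\theta+D$. Here $\theta$ is bounded and has first entry $m(x)$, and $|D|\le Ch^s$ on the support of $v$. The entries of $vR^\top$, which include those of $v$, have $L_1$ norm at most $C$ and squared $L_2$ norm at most $C/h$. Let $W_x$ be the sum of $W$ over these entries. Then

$$EW_x^2\le CS_\beta^2\delta/h\le CS_\beta^2r^2.$$

At least one of the intervals $[x-h,x]$ and $[x,x+h]$ lies in $[0,1]$. Hence the smallest eigenvalue of $E_i(vR^\top)$ is at least $c$. By (9), the smallest eigenvalue of $\hat\Gamma=A(vR^\top;\tilde m)$ is at least $cS_\beta$ on the event

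$$\{\|\tilde m-\varsigma m\|\le\eta_0,\ W_x\le c'S_\beta\},$$

provided that $c'$ is small. By Markov's inequality, this event fails with probability at most $Cr^2$.

Since $\bar Z(v;m,p)=\bar A(vm;p)$, the vector $Z(v;\tilde m,\tilde m)-\varsigma\hat\Gamma\theta$ is within $CW_x$ of

$$\bar Z(v;\tilde m-\varsigma m,\tilde m)+\varsigma\bar A(vD;\tilde m).$$

On the event above, (7) therefore gives

$$|\hat m(x)-\varsigma m(x)|\le C\{\|\tilde m-\varsigma m\|+h^s+W_x/S_\beta\}.$$

Elsewhere the error is at most $3L$. Together with (12), this proves (4).

*Lower bound.* Let $m_0(x)=\sqrt{12}(x-1/2)$. Take a smooth function $\chi$ supported in $(0,1)$, of norm one and orthogonal to affine functions. With $J=\lceil\delta^{-1/(2s+1)}\rceil$ and $\eta=c'J^{-s-1/2}$, put

$$m_\xi=\sqrt{1-J\eta^2}\,m_0+\eta\sum_{k=1}^J\xi_k\sqrt J\,\chi(J\cdot-k+1),\qquad\xi\in\{-1,1\}^J.$$

For small $c'$, these functions belong to $\mathcal M$ and have nonnegative inner products. So $d(m_\xi,m_{\xi'})^2$ is $4\eta^2$ times the Hamming distance between $\xi$ and $\xi'$.

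Use uniform designs, Gaussian errors, $\alpha_i=0$ and $\beta_i=\pm\sqrt{S/n}$ with independent fair signs. Every realization satisfies C4. Given its design, the response vector of individual $i$, divided by $\sigma$, has law

$$P_a=\tfrac12N(a,I_T)+\tfrac12N(-a,I_T),\qquad a_t=\sigma^{-1}\sqrt{S/n}\,m_\xi(x_{it}).$$

The score of $P_a$ in direction $u$ is $u^\top\{y\tanh(a^\top y)-a\}$. It is the conditional expectation of the score with the sign observed, so its second moment is at most $|u|^2$. If $|a|\le1$, its second moment is also at most

$$2E(u^\top y)^2(a^\top y)^2+2(u^\top a)^2\le C|u|^2|a|^2.$$

Integrating the derivative of the square root of the density along a segment bounds the squared Hellinger distance:

$$H^2(P_a,P_{a'})\le C|a-a'|^2\min\{1,\max(|a|^2,|a'|^2)\}.$$

Here $|a|^2\le CTS/n$, and $E|a-a'|^2\le C\eta^2TS/n$ for neighboring $\xi,\xi'$. Average over the designs and sum over individuals. The laws of the full data at neighboring vertices then satisfy

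$$H^2\le C\eta^2\min\{TS,(TS)^2/n\}\le C\eta^2/\delta\le1,$$

if $c'$ is small. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that this bound forces every estimator of $\xi$ to have maximal expected Hamming loss at least $cJ$.

Given $\check m$, choose $\check\xi$ to minimize $d(\check m,m_\xi)$. Then $d(m_{\check\xi},m_\xi)\le2d(\check m,m_\xi)$. The maximal risk of $\check m$ is therefore at least $cJ\eta^2\ge cr^2$. ∎

### A.4 Proof of Corollary 1

Let $\tau_i(x)$ be the distance from $x$ to the nearest $x_{it}$. By C2, $P\{\tau_i(x)>u\}\le e^{-Tu/\kappa}$, so $E\tau_i(x)\le\kappa/T$. Let $m_{(i)}$ and $e_{(i)}$ be the step functions equal to $m(x_{it})$ and $e_{it}$ on $I_{it}$. Since $s>1/2$, we have $|m_{(i)}-m|^2\le L^2\tau_i$. Also, $\sum_t|I_{it}|^2\le4\int\tau_i$. It follows that

$$E\|m_{(i)}-m\|^2\le C/T,\qquad\sup_aE\langle e_{(i)},\phi_a\rangle^2\le C/T.$$

By (11), the second bound implies $E\sup_{g\in\mathcal H(2L)}\langle e_{(i)},g\rangle^2\le C/T$.

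The estimators $\hat\alpha_i$ and $\hat\beta_i$ are the inner products of $\alpha_i+\beta_im_{(i)}+e_{(i)}$ with $1$ and $\tilde m$. Since $\int m=\int\tilde m=0$,

$$E(\hat\alpha_i-\alpha_i)^2+E(\hat\beta_i-\beta_i\langle m,\tilde m\rangle)^2\le C/T.$$

Now $\langle m,\tilde m\rangle=\varsigma(1-\|\tilde m-\varsigma m\|^2/2)$, and $r^2\asymp(nT)^{-2s/(2s+1)}\le T^{-1/2}$. This proves the first assertion. It also gives $E(\hat\beta_1-\varsigma\beta_1)^2\le C(T^{-1}+r^2)$. The upper bound for $\mu$ follows from (4) and the boundedness of $\hat m$.

For the lower bound, take uniform designs, Gaussian errors and all $\beta_i=1$. Changing only $\alpha_1$ by $\sigma T^{-1/2}$ gives Kullback–Leibler divergence $1/2$, so the risk is at least $c/T$. Next set all $\alpha_i=0$, and use the functions $m_\xi$ with $J=\lceil(nT)^{1/(2s+1)}\rceil$. Neighbors have divergence $2nT\eta^2/\sigma^2\le1$ for small $c'$. Assouad's lemma bounds the integrated risk below by $c(nT)^{-2s/(2s+1)}$, and the maximal pointwise risk is at least as large. ∎

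### A.5 Proof of Theorem 2

It suffices to treat $T=4$. We construct two mixtures of individuals, with different shapes, whose laws can be made arbitrarily close.

*The individual laws.* Let $u(x)=m_0(x)=\sqrt{12}(x-1/2)$ and $f=1-\vartheta u$, where $\vartheta>0$ is small. Let $m_1$ be $u/f$, centered and scaled to norm one. For small $\vartheta$, we have $m_1\in\mathcal M$, and the norm of the centered $u/f$ lies in $[1/2,2]$. Since $u/f$ is not affine, $d(m_0,m_1)>0$.

Let $\varphi$ be the centered logistic density with variance $\sigma^2/2$. It satisfies $|\varphi'|+|\varphi''|\le C\varphi$. Define the following functions of $(x,y)$:

$$
\begin{aligned}
q_0^\pm&=\varphi(y)\mp\beta u(x)\varphi'(y),\\
q_1^\pm&=f(x)\varphi(y)\mp\beta u(x)\varphi'(y),\\
p_w&=\{1+w_1u(x)\}\varphi(y)+\{w_2+w_3u(x)\}\varphi''(y),\qquad w\in[-\vartheta,\vartheta]^3.
\end{aligned}
$$

For small $\vartheta$ and small $\beta\in(0,1/2]$, these are probability densities. Their design densities are $1$, $f$ and $1+w_1u$, all between $1/\kappa$ and $\kappa$. By integration by parts, their regression functions are $\pm\beta u$, $\pm\beta u/f$ and $0$.

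The conditional second moment of $y$ is $\sigma^2/2$ under $q_k^\pm$. Under $p_w$ it is $\sigma^2/2+2(w_2+w_3u)/(1+w_1u)\le\sigma^2$. Thus $q_k^\pm$ is an admissible law with shape $m_k$ and absolute scale in $[\beta/2,1]$. Each $p_w$ is admissible with either shape and scale zero. The densities $\varphi$ and $f\varphi$ are special cases of $p_w$.

*An identity.* Write $u_t=u(x_t)$, $\partial_t=\partial/\partial y_t$, $\Phi=\prod_{t=1}^4\varphi(y_t)$ and $F_k=\frac12\{(q_k^+)^{\otimes4}+(q_k^-)^{\otimes4}\}$. Odd powers of $\beta$ cancel in $F_k$, and the $\beta^4$ terms of $F_0$ and $F_1$ agree. Hence

$$
\{F_1-(f\varphi)^{\otimes4}\}-\{F_0-\Phi\}=\beta^2\sum_{j<k}u_ju_k\{f(x_{j'})f(x_{k'})-1\}\,\partial_j\partial_k\Phi, \tag{13}
$$

where $\{j',k'\}$ is the complement of $\{j,k\}$ in $\{1,2,3,4\}$. Put

$$Q_t=\prod_{j\ne t}u_j,\qquad\lambda_t=\vartheta Q_t+\tfrac12\Big(\vartheta^2u_1u_2u_3u_4-\vartheta\sum_jQ_j\Big).$$

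The coefficient of $\beta^2\partial_j\partial_k\Phi$ in (13) is

$$-\vartheta(Q_{j'}+Q_{k'})+\vartheta^2u_1u_2u_3u_4=\lambda_j+\lambda_k.$$

The right side of (13) therefore equals

$$
\beta^2\Big(\sum_t\partial_t\Psi-N\Big),\qquad\Psi=\sum_t\lambda_t\partial_t\Phi,\qquad N=\sum_t\lambda_t\partial_t^2\Phi. \tag{14}
$$

*Absorbing $N$.* Each $\lambda_t$ is affine in each $u_j$. So $N$ is a linear combination of fourfold tensor products of $\varphi$, $u\varphi$, $\varphi''$ and $u\varphi''$. It is also invariant under permutations of the four observations. Up to positive factors, the symmetrized tensor products are the coefficients $N_\nu$ in the polynomial expansion

$$p_w^{\otimes4}=\sum_{|\nu|\le4}w^\nu N_\nu.$$

Thus $N=\sum_\nu c_\nu N_\nu$ for some numbers $c_\nu$.

Let $E_w$ denote averaging over $w$ uniform on $[-\vartheta,\vartheta]^3$. The Gram matrix of the monomials $w^\nu$ is nonsingular. Hence there is a polynomial $\pi$ with $E_w\{\pi(w)w^\nu\}=c_\nu$ for all $|\nu|\le4$, which gives

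$$N=E_w\{\pi(w)p_w^{\otimes4}\}.$$

Since $\int N=0$, we have $E_w\pi=0$. The polynomial does not depend on $\beta$, so we can fix $\beta$ with $\beta^2|\pi|\le1$ on the cube. Then

$$
\begin{aligned}
G_0&=\tfrac13\big[F_0+(f\varphi)^{\otimes4}+E_wp_w^{\otimes4}\big],\\
G_1&=\tfrac13\big[F_1+\Phi+E_w\{(1+\beta^2\pi(w))p_w^{\otimes4}\}\big]
\end{aligned}
$$

are probability mixtures of admissible individuals with shapes $m_0$ and $m_1$, respectively. By (13) and (14),

$$G_1-G_0=\tfrac13\beta^2\sum_t\partial_t\Psi.$$

*Absorbing the remainder.* Add to all four responses an independent location $\alpha$ with the $N(0,\tau^2)$ density $\zeta_\tau$. By integration by parts, the difference of the resulting densities is

$$\tfrac13\beta^2\int\zeta_\tau'(\alpha)\,\Psi(x,y-\alpha\mathbf 1)\,d\alpha.$$

Its $L_1$ norm is at most $C/\tau$. Draw $n$ individuals independently from either mixture, and take $\tau=n^2$. The two laws of the full data are at total variation distance $O(1/n)$.

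Under either prior, an individual has nonzero scale with probability $1/3$. With probability tending to one, at least $n/4$ individuals do, and C1–C4 then hold with $S=n\beta^2/16$.

Take $c_0=\beta^2/16$ and $c_1=d(m_0,m_1)/2$. The events $\{d(\check m,m_k)<c_1\}$, $k=0,1$, are disjoint. So under at least one prior the error probability is at least $1/2-o(1)$, uniformly in $\check m$. Discarding the realizations that violate C4 changes this probability by $o(1)$. ∎

### A.6 Proof of Theorem 3

The assumptions give $\delta\to0$, $T_0\to\infty$, $T_0/T\to0$ and $(T/T_0)^2\delta\to0$. By (12) applied to the first subsample and the equicontinuity of $\mathcal H(2L)$, we have $\|p-\varsigma^*m\|_\infty=o_p(1)$.

Write $c_i=c_i(m,m)$. Then $|\omega_ic_i^2-1|\le C|\hat c_i-c_i|$, and uniformly in $i$,

$$E(\hat c_i-c_i)^2\le C\{E\|p-\varsigma^*m\|_\infty^2+T_0^{-1}\}\to0.$$

Consequently,

$$
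S_\beta^{-1}\sum_i\beta_i^2(\omega_ic_i^2-1)^2=o_p(1). \tag{15}
$$

To analyze $\hat m^*$, condition on the first subsample, so that $p$ and the weights are fixed. Replacing $(m,\beta_i)$ by $(\varsigma^*m,\varsigma^*\beta_i)$, we may take $\varsigma^*=1$. The weights lie between two positive constants. So Lemma 1 holds with factors $\omega_i$, and (7)–(10) hold with different constants. We suppress the argument $p$ in $A$, $Z$ and $U$ unless it is needed.

*The linear system.* Put $\rho=\langle m,p\rangle$ and $g_0=\Pi_{J'}m/\langle\Pi_{J'}m,p\rangle$. Then $g_0$ satisfies the two normalizing constraints, and

$$\|g_0-m/\rho\|\le CJ'^{-s}=o(r).$$

The system for $w=g^*-g_0\in V^0$ is $U(\cdot;w)=-U(\cdot;g_0)$ on $V^0$. Let $\Delta=U-\bar U$. For an orthonormal basis $\{\psi_k\}$ of $V_{J'}$, (10) gives

$$E\sum_{k,l}\Delta(\psi_k;\psi_l)^2\le CS_\beta^2\delta\sum_{k,l}(\|\psi_k\psi_l\|^2+1)\le CS_\beta^2J'^2\delta.$$

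Thus the operator norm of $\Delta$ on $V_{J'}$ is $O_p(S_\beta\varepsilon)$, where $\varepsilon=J'\sqrt\delta\asymp J^{1/2-s}\log J\to0$. By (9), the system has a unique solution with probability tending to one. By (7) and (10),

$$\|w\|=O_p(\sqrt{J'\delta}+J'^{-s})=O_p(r\sqrt{\log J}).$$

In particular, $\varepsilon\|w\|=o_p(r)$.

Let $\chi$ be a conditionally nonrandom function with $\|\chi\|\le C$. By (9), there is a conditionally nonrandom $v_\chi\in V^0$, of bounded norm, with $\bar U(v_\chi;\cdot)=S_\beta\langle\chi,\cdot\rangle$ on $V^0$. Since $U(v_\chi;g^*)=0$,

$$
\begin{aligned}
\langle\chi,w\rangle&=-S_\beta^{-1}\{\Delta(v_\chi;w)+\Delta(v_\chi;g_0)+\bar U(v_\chi;g_0)\}\\
&=O_p(\varepsilon\|w\|+\sqrt\delta+J'^{-s})=o_p(r).
\end{aligned} \tag{16}
$$

Taking $\chi=g_0$, and using $\|w\|^2=o_p(r)$, gives $\|g^*\|=1/\rho+o_p(r)$.

*Replacing $g^*$ by the truth.* Let $v$, $\theta$ and $D$ be as in the proof of Theorem 1. By (7), each entry of $\bar Z(v;\cdot)/S_\beta$ is a linear functional of bounded $L_2$ norm. Hence (16) gives $\bar Z(v;w)=o_p(S_\beta r)$. Expanding $w$ in the basis and using (10),

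$$(Z-\bar Z)(v;w)=\|w\|\,O_p\big(S_\beta\sqrt{J'\delta/h}\big)=o_p(S_\beta r).$$

Also, by (7) and (10), $Z(v;g_0-m/\rho)=o_p(S_\beta r)$ and $Z(v;m)=O_p(S_\beta)$. Therefore $Z(v;g^*/\|g^*\|)=Z(v;m)+o_p(S_\beta r)$, and

$$
Z(v;g^*/\|g^*\|)-A(vR^\top)\theta=-U(v;m,p)+A(vD)+o_p(S_\beta r). \tag{17}
$$

*Linearization.* Define

$$\Gamma=\sum_i\beta_i^2E_i(vR^\top),\qquad M=\sum_i\beta_i^2E_i(vD),\qquad\Lambda=\frac1T\sum_i\sum_{t=1}^T\beta_ie_{it}v(x_{it}).$$

The smallest eigenvalue of $\Gamma$ is at least $cS_\beta$, while $M$ and $\Lambda$ are $O_p(S_\beta r)$. Lemma 1, (10) and (15) give

$$
A(vR^\top)=\Gamma+o_p(S_\beta),\qquad A(vD)=M+o_p(S_\beta r). \tag{18}
$$

Both $U(v;m,p)$ and $U(v;m,m)$ have mean zero. By (10) and bilinearity in $(p,q)$, their difference is $O_p(S_\beta r\|p-m\|_\infty)=o_p(S_\beta r)$.

Apart from its weight, the kernel of $U(v;m,m)$ for individual $i$ is

$$\tfrac12v_t(m_j-m_k)\{-e_t(m_j-m_k)+e_j(m_t-m_k)-e_k(m_t-m_j)\}\,b_{j'k'}(m).$$

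Its conditional expectations given observation $j'$ or $k'$ vanish. Given observation $t$, the conditional expectation is $-\beta_ic_i^2e_tv_t$. Given observation $j$, it is

$$\tfrac12\beta_ic_ie_j\{c_iE_iv+(m_j-E_im)c_i(m,v)\},$$

and the same formula holds for $k$. The linear term of $-U(v;m,m)$ in (6) is therefore

$$
\sum_i\frac{\omega_ic_i^2\beta_i}{T-T_0}\sum_{t>T_0}e_{it}\Big[v(x_{it})-E_iv-\{m(x_{it})-E_im\}\frac{c_i(m,v)}{c_i}\Big]. \tag{19}
$$

The remainder has variance at most $C(n+S_\beta)/(hT^2)$. This is $o(S_\beta^2r^2)$, because $n/(TS)\to0$ and $T\to\infty$.

The last two terms in the brackets of (19) are bounded, so they contribute $O_p(S_\beta\sqrt\delta)=o_p(S_\beta r)$. By (15), replacing $\omega_ic_i^2$ by one changes the rest by $o_p(S_\beta r)$. Finally, replacing the average over $t>T_0$ by the full average makes a change with unconditional variance at most

$$CS_\beta h^{-1}\{(T-T_0)^{-1}-T^{-1}\}=o(S_\beta^2r^2).$$

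Thus $-U(v;m,p)=\Lambda+o_p(S_\beta r)$. By (17) and (18), the truncation in (c) is inactive with probability tending to one, and

$$\hat m^*(x)-m(x)=[\Gamma^{-1}(M+\Lambda)]_1+o_p(r).$$

The oracle error is the first entry of

$$\Big\{\frac1T\sum_{i,t}\beta_i^2(vR^\top)(x_{it})\Big\}^{-1}\Big\{\frac1T\sum_{i,t}\beta_i^2(vD)(x_{it})+\Lambda\Big\}.$$

By C4, $\operatorname{Var}\{T^{-1}\sum_{i,t}\beta_i^2\chi(x_{it})\}\le CS_\beta^2\delta\|\chi\|^2$ for any fixed $\chi$. So the two sums are $\Gamma+o_p(S_\beta)$ and $M+o_p(S_\beta r)$, and the oracle has the same expansion. ∎

### A.7 Proof of Corollary 2

Take $S=S_\beta$ throughout. With probability at least $1-C\delta$, both $d(\hat p,m)\le\eta_0$ and $W(1)\le S_\beta/(8\kappa^2)$. Lemma 1 and (9) then give $cS_\beta\le\hat S\le CS_\beta$.

On this event, the selected bandwidth belongs to a nonrandom set of boundedly many dyadic numbers, each of the order required in Theorem 1. Sum (4) over this set. The complementary event contributes at most $C\min(1,\delta)\le Cr^2$. ∎
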